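# Kernel Regression with a Growing Number of External Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained kernel (CK) estimator of Dai and Shao combines an internal sample of size $n$ with $k$ least squares coefficients from an external sample of size $m$ from the same population. Its asymptotic normality is known for fixed $k$ and $n=O(m)$. Under regularity conditions, we derive an expansion at interior points that also covers growing, locally supported working models such as splines, provided that $k\log(2k)=o\{\min(n,m)\}$. Suppose that the working model has an intercept, that it uses $q<p$ of the $p$ covariates, and that the omitted covariates affect the regression at the point of interest. With bandwidth $b$, the CK estimator centered at its smoothing bias then keeps its known normal limit if and only if $k\ll(n/b^p)^{1/2}$ and $m\gg nb^p\min(k,b^{-q})$. When $q=p$, a long summary can reduce the leading variance. The expansion also supplies a boundary term missing from the published bias. For fixed $k$, normal errors, and $n=O(m)$, we find the largest reduction in prediction risk that the summary can guarantee over an internal Bayes rule on neighborhoods of radius between $n^{-1/2}$ and $n^{-1/4}$. A weighted constraint attains it.

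*Key words and phrases:* Asymptotic normality, boundary bias, data integration, external summary statistics, many constraints, two-step kernel regression.

## 1. Introduction

A study that measures an expensive covariate is usually small, whereas larger studies of the same response often publish only a fitted model. Suppose that an internal study observes a response $Y$ and a $p$-dimensional covariate $U=(X,Z)$ on $n$ subjects. An external study of $m$ subjects observes $Y$ and the $q$-dimensional $X$, and reports the coefficients from regressing $Y$ on $k$ functions of $X$. The target is $\mu(u)=\mathrm E(Y\mid U=u)$.

For parametric models, Chatterjee et al. (2016) impose such a summary as a constraint on the likelihood, and Zhang et al. (2020) account for its sampling error. Hu et al. (2022) obtain the semiparametric efficiency bound for a finite-dimensional functional. In kernel density estimation, finitely many moment constraints are known to affect the variance only at second order (Chen, 1997; Muhsal and Neumeyer, 2010).

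For nonparametric regression, Dai and Shao (2024a) introduce the two-step constrained kernel (CK) estimator. Their Theorem 1 gives its normal limit when $k$ is fixed and $n=O(m)$. Later work treats heterogeneous populations (Dai and Shao, 2024b) and multinomial models with external machine-learning predictions (Dai and Shao, 2026). The limit in their theorem does not involve $m$, and its variance does not involve the working model. It therefore leaves open how small the external study can be, how many constraints can be imposed, and how much the summary contributes.

We address these questions with an expansion of the CK estimator in which $k$ may be nearly as large as $\min(n,m)$. It yields necessary and sufficient conditions on $(k,m)$ for the normal limit, and identifies a regime in which the summary reduces the leading variance. It also corrects the bias formula for fixed $k$. The restriction on $k$ comes from a leverage bias, related to the many-covariate bias that Cattaneo et al. (2019) find in two-step parametric estimation. Their threshold is $k\asymp n^{1/2}$, and ours is $k\asymp(n/b^p)^{1/2}$. We then determine the exact value of a fixed summary in a local normal-error model, with a bound that applies to all estimators.

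Section 2 contains the estimators and the results. Section 3 discusses their scope. The proofs are in the Supplementary Material at the end of the paper.

## 2. Methodology and Theory

### 2.1 Two-step CK estimation

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)$, where $U$ has density $f$ and support $\mathbb U\subset\mathbb R^p$. Write
$$\varepsilon=Y-\mu(U),\qquad \sigma^2(v)=\mathrm E(\varepsilon^2\mid U=v),\qquad h(x)=\mathrm E(Y\mid X=x).$$
An independent sample of $m$ copies of $(Y,X)$ provides the least squares coefficient $\widehat\beta_g$ of $Y$ on $g(X)=(g_1(X),\dots,g_k(X))^\top$. The dimensions $1\le q\le p$ are fixed, but $m$, $k$, and $g$ may depend on $n$. Put $\Sigma=\mathrm E(gg^\top)$ and $\beta_g=\Sigma^{-1}\mathrm E(gY)$.

Let $G$ be the $n\times k$ matrix with rows $g(X_i)^\top$, and let $P$ be the projection onto its column space. For $\nu\in\mathbb R^n$ and $\beta\in\mathbb R^k$, define
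$$\nu[\beta]=(I-P)\nu+G\beta. \tag{2.1}$$
This is the vector nearest to $\nu$ whose regression on $G$ has coefficient $\beta$.

For a kernel $\kappa$, let $\kappa_b(v)=b^{-p}\kappa(v/b)$. The standard kernel fit with bandwidth $l$ is $S\boldsymbol Y$, where $\boldsymbol Y=(Y_1,\dots,Y_n)^\top$ and $S_{ij}=\kappa_l(U_i-U_j)/\sum_{j'}\kappa_l(U_i-U_{j'})$. The CK estimator constrains this fit and smooths it again:
$$(\widehat\mu_1,\dots,\widehat\mu_n)^\top=(S\boldsymbol Y)[\widehat\beta_g],\qquad
\widehat\mu_{CK}(u)=\frac{\sum_i\widehat\mu_i\kappa_b(u-U_i)}{\sum_i\kappa_b(u-U_i)}. \tag{2.2}$$

### 2.2 Asymptotic theory

Fix $u=(x,z)$. The population weights of the two smoothing steps and the bias of the first step are
$$w(v)=\frac{\kappa_b(u-v)}{\mathrm E\kappa_b(u-U)},\qquad L(v,v')=\frac{\kappa_l(v-v')}{\mathrm E\kappa_l(v-U)},\qquad e(v)=\mathrm E\{L(v,U)\mu(U)\}-\mu(v).$$
Let $\Pi\chi=g^\top\Sigma^{-1}\mathrm E(g\chi)$ be the population projection onto the working model, and set
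$$\phi=\Pi w,\quad \psi=w-\phi,\quad \gamma(v)=\mathrm E\{\psi(U)L(U,v)\},\quad d=\mu-\Pi\mu,\quad \lambda=g^\top\Sigma^{-1}g.$$
Finally, let
$$k_*=\min(k,b^{-q}),\qquad a_n=(nb^p)^{-1/2}+(k_*/m)^{1/2}+k/n.$$
Throughout, $C$ denotes a constant that does not depend on $n$.

**Theorem 1.** *Suppose that the following conditions hold.*

*(B1) The set $\mathbb U$ is compact, and its intersection with any ball of radius $t\le1$ centered in $\mathbb U$ has volume at least $t^p/C$. On $\mathbb U$, $f$ and $\sigma^2$ lie between $1/C$ and $C$, and $\mathrm E(|Y|^s\mid U)\le C$ for some $s>2$.*

*(B2) The function $\mu$ is Lipschitz on $\mathbb U$, and $u$ is an interior point. Near $u$, $\mu$ is twice continuously differentiable, $f$ is continuously differentiable, and $\sigma^2$ is continuous.*

*(B3) The kernel is a density with mean zero, is bounded away from zero near the origin, and satisfies $\kappa(v)\le C(1+\|v\|)^{-p-3}$.*

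*(B4) $b\to0$, $l/b\to r\in(0,\infty)$, $nb^p\to\infty$, and $nb^{4+p}\to c\in[0,\infty)$.*

*(B5) With $\Delta=k^{-1/q}$, each $g_j$ is bounded by $Ck^{1/2}$ and vanishes outside a set of diameter $C\Delta$. Any ball of radius $\Delta$ meets at most $C$ of these sets. The eigenvalues of $\Sigma$ are at least $1/C$, $\|h-\Pi h\|_\infty\le C\Delta^2$, and $k\log(2k)=o\{\min(n,m)\}$.*

*Then*
$$\widehat\mu_{CK}(u)-\mu(u)=B_n-\Lambda_n+T_n+o_p(a_n), \tag{2.3}$$
*where*
$$B_n=(b^2+l^2)A(u)-\mathrm E(\phi e),\qquad \Lambda_n=n^{-1}\mathrm E\{w\lambda(\mu-h)\},$$
$$A(u)=\int\kappa(v)\left\{\tfrac12v^\top\nabla^2\mu(u)v+v^\top\nabla\log f(u)\,\nabla\mu(u)^\top v\right\}dv,$$
*and $T_n$ is a sum of independent centered variables with total variance*
$$v_n=\frac{\mathrm E(\sigma^2\gamma^2+\phi^2d^2)}{n}+\frac{\mathrm E\{\phi^2(\sigma^2+d^2)\}}{m}=O(a_n^2). \tag{2.4}$$
*Along any subsequence on which $v_n/a_n^2\to v$, we have $T_n/a_n\xrightarrow{d}N(0,v)$.*

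Condition (B5) holds for every fixed bounded $g$ with $\Sigma$ positive definite, as soon as $m\to\infty$. Its requirements on $g$ also hold for normalized tensor-product B-splines of degree at least one on equally spaced knots, if $X$ has a density bounded above and below on a cube and $h$ is twice continuously differentiable.

Compared with Dai and Shao (2024a), we add a tail bound on $\kappa$, regularity of the support, and a lower bound on $\sigma^2$, and we take $u$ to be interior. We do not need third derivatives, a Lipschitz kernel, or $s>2+p/2$.

The term $B_n$ is the smoothing bias. The term $\Lambda_n$ arises because the $i$th fitted value enters its own adjustment with weight $P_{ii}$. Recall the limiting variances of the standard kernel and CK estimators,
$$V_K=\frac{\sigma^2(u)}{f(u)}\int\kappa^2,\qquad V_{CK}=\frac{\sigma^2(u)}{f(u)}\int\left\{\int\kappa(v-ry)\kappa(y)\,dy\right\}^2dv.$$

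**Corollary 1.** *Assume (B1)–(B5), and that $q<p$ or $kb^p\to0$. Then*
$$\sqrt{nb^p}\,\{\widehat\mu_{CK}(u)-\mu(u)-B_n\}\xrightarrow{d}N(0,V_{CK}) \tag{2.5}$$
*holds if*
$$\frac{k^2b^p}{n}\to0\qquad\text{and}\qquad\frac{nb^p\min(k,b^{-q})}{m}\to0. \tag{2.6}$$
*Suppose also that the span of $g$ contains the constants. If $h$ is continuous at $x$ and $h(x)\ne\mu(u)$, then (2.6) is necessary for (2.5). Without this assumption on $h$, the second condition in (2.6) is necessary whenever the first holds.*

For fixed $k$, the requirement $n=O(m)$ is thus replaced by the sharp condition $m\gg nb^p$. If $p=2$, $q=1$, and $b\asymp n^{-1/6}$, then (2.6) reads $k\ll n^{2/3}$ and $m\gg n^{2/3}\min(k,n^{1/6})$.

The limit changes when the external study records all covariates and its working model is finer than the bandwidth.

**Corollary 2.** *Assume (B1)–(B5) with $q=p$, and let the span of $g$ contain the constants. If $kb^p\to\infty$, $k^2b^p=O(n)$, and $n/m\to\rho\in[0,\infty)$, then*
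$$\sqrt{nb^p}\,\{\widehat\mu_{CK}(u)-\mu(u)\}\xrightarrow{d}N\big(c^{1/2}A(u),\,\rho V_K\big).$$

Here, the extra bias from smoothing twice disappears. The variance is that of a kernel estimator computed from the $m$ external records.

**Example 1** (Gaussian kernels)**.** Assume (B1)–(B5). Let $\kappa$ be the standard normal density and $\mathbb U=[0,1]^p$, with $\mu\in C^2(\mathbb U)$ and $f\in C^1(\mathbb U)$. Write $\partial_{\rm in}$ for the inward normal derivative and $\mathcal S$ for surface measure. For fixed continuous $g$,
$$\sqrt{nb^p}\,B_n\to c^{1/2}\left[(1+r^2)A(u)-r^2g(x)^\top\Sigma^{-1}\left\{\mathrm E(gA)+\log2\int_{\partial\mathbb U}g\,(\partial_{\rm in}\mu)\,f\,d\mathcal S\right\}\right]. \tag{2.7}$$
If instead $k\to\infty$, $q<p$, and the span of $g$ contains the constants, the limit is
$$c^{1/2}\left[(1+r^2)A(u)-r^2\left\{\mathrm E(A\mid X=x)+\log2\int_{\partial[0,1]^{p-q}}\partial_{\rm in}\mu(x,z')f(z'\mid x)\,d\mathcal S(z')\right\}\right]. \tag{2.8}$$

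The surface integral in (2.7) is absent from formula (2.8) of Dai and Shao (2024a). The first step has bias of order $l$ on a boundary strip of width $l$, and the constraint carries this bias to interior points.

For instance, take $U$ uniform, $q=1$, $\mu(x,z)=x$, $g=(1,x)^\top$, and standard normal errors. Their conditions hold with $m=n$, and their formula gives zero bias. The limit in (2.7) is $6c^{1/2}r^2(\log2)(2x-1)$. Their bias formula therefore needs this correction when $c>0$; their variance is unaffected.

### 2.3 Optimal use of a fixed summary

Let $g$ be fixed, and let $\widehat\beta_I$ be the internal least squares coefficient. Define
$$\widehat\Sigma=G^\top G/n,\qquad \widehat\Omega=\frac1n\sum_i\{Y_i-\widehat\beta_I^\top g(X_i)\}^2g(X_i)g(X_i)^\top.$$
Given a bounded estimator $\widehat\sigma^2$ of the error variance, we propose using, in place of $\widehat\beta_g$,
$$\widetilde\beta=\widehat\beta_I+\frac{m}{n+m}\,\widehat\sigma^2\,\widehat\Omega^{-1}\widehat\Sigma\,(\widehat\beta_g-\widehat\beta_I). \tag{2.9}$$
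We reset $\widetilde\beta=\widehat\beta_I$ if (2.9) is undefined or $\|G(\widetilde\beta-\widehat\beta_I)\|^2>\log n$. This adjustment has the form used for finite-dimensional parameters by Chen and Chen (2000) and Hu et al. (2022).

Under (B1)–(B5), both $\widetilde\beta$ and $\widehat\beta_I$ equal $\beta_g+O_p(n^{-1/2})$, however slowly $m$ diverges. Using either in (2.2) gives an estimator within $O_p(n^{-1/2})$ of a CK estimator with $m=n$. Hence, both satisfy (2.5).

In particular, for fixed $g$ the limit (2.5) can be reached without external data, and the difference between $V_{CK}$ and $V_K$ comes from smoothing twice. The contribution of the summary must be measured on a finer scale.

We use the loss in Proposition 1 of Dai and Shao (2024a), with risk
$$R(\nu)=\mathrm E\|\nu-\boldsymbol\mu\|^2,\qquad \boldsymbol\mu=(\mu(U_1),\dots,\mu(U_n))^\top.$$
Fix a bounded function $\mu_0$ and a density $f_0$ on the compact set $\mathbb U$. Let $\mathcal H_n$ be any nonempty set of continuous functions bounded by $\delta_n$. The model $\mathcal P_n$ consists of all $(\mu,f)$ such that
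$$\mu=\mu_0+\theta^\top g+\eta,\qquad \theta\in\mathbb R^k,\quad\eta\in\mathcal H_n,\qquad |f-f_0|\le\delta_nf_0.$$
In the next theorem, $\Sigma$, $d$, and $\Omega=\mathrm E\{(\sigma^2+d^2)gg^\top\}$ are evaluated at $(\mu_0,f_0)$.

**Theorem 2.** *Suppose that the following conditions hold.*

*(C1) The function $g$ is fixed and bounded. Under $f_0$, no nontrivial linear combination of its components vanishes with positive probability.*

*(C2) In both samples, $\varepsilon$ is $N(0,\sigma^2)$ and independent of $U$, with $\sigma^2>0$ constant. The estimator $\widehat\sigma^2$ is bounded and consistent uniformly over $\mathcal P_n$.*

*(C3) $m/(n+m)\to\pi\in(0,1]$, $n^{1/2}\delta_n\to\infty$, and $n^{1/4}\delta_n\to0$.*

*Let $\omega_1,\dots,\omega_k\ge1/\pi$ be the eigenvalues of $\Sigma^{-1}\Omega/(\pi\sigma^2)$, and put*
$$\Gamma=\sigma^2\sum_j\omega_j^{-1}=\pi\sigma^4\operatorname{tr}(\Sigma\Omega^{-1}).$$

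*(i) For every internal estimator $\nu$ with finite risk, uniformly over $\mathcal P_n$,*
$$R(\nu[\widehat\beta_I])-R(\nu[\widetilde\beta])=\Gamma+o(1),\qquad
R(\nu[\widehat\beta_g])-R(\nu[\widetilde\beta])\ge\sigma^2\sum_j\frac{(\omega_j-1)^2}{\omega_j}+o(1).$$

*(ii) For any priors on $\mathcal H_n$, let $\nu=\mathrm E\{(I-P)\boldsymbol\mu\mid U_1,\dots,U_n,(I-P)\boldsymbol Y\}$, so that $\nu[\widehat\beta_I]$ is the internal Bayes rule with a flat prior on $\theta$. Every estimator $\widehat\nu$ based on the internal data and $\widehat\beta_g$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P_n}\ \{R(\nu[\widehat\beta_I])-R(\widehat\nu)\}\le\Gamma.$$

*(iii) When $f=f_0$ is known, observing $\widehat\beta_g$ lowers the minimax risk over $(\theta,\eta)$ by at most $k\sigma^2+o(1)$.*

Taking $\nu=S\boldsymbol Y$ in (i) shows that the weighted constraint asymptotically dominates the first-step CK fit. The improvement is strict unless $\pi=1$ and $\mu_0$ lies in the working model. If $\pi<1/2$, constraining to $\widehat\beta_g$ is asymptotically worse than constraining to $\widehat\beta_I$. This parallels the parametric efficiency loss noted by Zhang et al. (2020).

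The constant $\Gamma$ is analogous to the variance reduction in Hu et al. (2022). The additional point in (ii) is that the summary improves the remaining $n-k$ directions by only $o(1)$, although their total risk may diverge. No regularity is required of $\widehat\nu$. The neighborhood can be fully nonparametric: for Hölder smoothness above $p/2$, (C3) allows $\delta_n$ to exceed the optimal estimation rate of Stone (1982).

## 3. Discussion

When continuous covariates are missing from the external study, adding constraints within the range (2.6) changes the bias of the CK estimator but not its leading variance. Beyond that range, leverage bias or external sampling error enters at first order, under the conditions of Corollary 1. When no covariate is missing, a sufficiently fine summary can transfer the precision of the external sample.

Theorem 2 is local, and is restricted to fixed $k$, normal errors, and prediction at the internal covariate values. We have not proved a corresponding bound for growing $k$. The form of $\Lambda_n$ suggests deleting the diagonal of $P$ to relax the first condition in (2.6), but we have not analyzed that estimator. All results assume that the two samples come from the same population.

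## Supplementary Material

### S1. Technical lemmas

Write $\tau=(nb^p)^{-1}$. By (B4), $b^2=O(\tau^{1/2})$. Let $\mathbb E_n$ and $\widetilde{\mathbb E}_m$ denote internal and external sample averages, and put $\widetilde\Sigma=\widetilde{\mathbb E}_m(gg^\top)$. We use $\|\chi\|_n^2=\mathbb E_n\chi^2$ and $\|\chi\|_2^2=\mathrm E\chi^2$. Functions are identified with their vectors of internal sample values when $P$ or $S$ acts on them. For a function $\chi$ of $U$, let $\bar\chi=\mathrm E(\chi\mid X)$ and $\chi^\circ=\chi-\bar\chi$.

Conditions (B1) and (B3) bound the denominators of $w$ and $L$ away from zero on $\mathbb U$. Consequently,
$$w,L\le Cb^{-p},\quad \mathrm Ew=\mathrm EL(v,U)=1,\quad \mathrm EL(U,v)\le C,\quad \mathrm E\{L(v,U)\|U-v\|^2\}\le Cb^2,$$
and $\mathrm E(w\|U-u\|^2)\le Cb^2$. It follows that $\|e\|_\infty\le Cb$. By Cauchy–Schwarz, the map $L^*\chi(v)=\mathrm E\{\chi(U)L(U,v)\}$ is bounded on $L^2$.

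Let $\mathcal E$ be the event that $\widehat\Sigma$ and $\widetilde\Sigma$ are within $\lambda_{\min}(\Sigma)/2$ of $\Sigma$ in operator norm. It depends only on the $X$-values.

**Lemma 1.** *Assume (B1)–(B5). Let $M=\Sigma$ or, on $\mathcal E$, let $M=\widehat\Sigma$ or $\widetilde\Sigma$.*

*(a) We have $\|\widehat\Sigma-\Sigma\|+\|\widetilde\Sigma-\Sigma\|=o_p(1)$. The absolute entries of $M^{-1}$ are bounded by those of a nonrandom symmetric matrix with bounded row sums. Moreover,*
$$|g(x')^\top M^{-1}g(x'')|\le H(x',x''):=Ck\exp\{-\|x'-x''\|/(C\Delta)\},$$
*and $\mathrm EH(x',X)\le C$. In particular, $\Pi$ is bounded on $L^1$ and $L^\infty$. For any random vectors $\zeta,\zeta'$,*
$$\mathrm E\{1_{\mathcal E}|\zeta^\top M^{-1}\zeta'|\}\le C\sum_j\|\zeta_j\|_2\,\max_j\|\zeta'_j\|_2. \tag{S.1}$$

*(b) If $\mathrm E(g\chi)=0$, then $\|P\chi\|_n^2=O_p(k\,\mathrm E\chi^2/n)$.*

*(c) We have $\mathrm E|\phi|\le C$, $\|\phi\|_\infty\le Ck_*$, and*
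$$\mathrm E\{|\phi|1(\|X-x\|>t)\}\le C\{\max(b,\Delta)/t\}^3, \tag{S.2}$$
$$\sum_j\|g_j\phi\|_2\le Ck,\qquad\sum_j\|g_j\bar w\|_2\le C(k+k^{1/2}b^{-q/2}). \tag{S.3}$$

*Proof.* Part (a) uses the standard decay of inverses of band matrices (Demko, 1977); see Huang (2003) for the related stability of spline projections. Because $X$ has a bounded density, $\Sigma$ has bounded entries. Only $O(1)$ entries in each row of $M$ can be nonzero. Each $g_jg_{j'}$ is bounded by $Ck$ and has variance at most $Ck$. Bernstein's inequality and a union bound give $\|\widehat\Sigma-\Sigma\|=O_p[\{k\log(2k)/n\}^{1/2}]$, and similarly for $\widetilde\Sigma$.

The eigenvalues of $M$ lie in a fixed interval $[1/C_0,C_0]$, so
$$M^{-1}=C_0^{-1}\sum_{i\ge0}(I-M/C_0)^i.$$
Choose $x_j$ in the support of $g_j$. The $(j,j')$ entry of the $i$th power vanishes if $\|x_j-x_{j'}\|>Ci\Delta$. Hence
$$|(M^{-1})_{jj'}|\le C\exp\{-\|x_j-x_{j'}\|/(C\Delta)\}.$$
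A ball of radius $i\Delta$, $i\ge1$, contains $O(i^q)$ of the $x_j$, and only $O(1)$ of the $g_j$ are nonzero at any point. This proves (a), with (S.1) following by Cauchy–Schwarz term by term.

For (b), use $\|P\chi\|_n^2\le C\|\mathbb E_n(g\chi)\|^2$ on $\mathcal E$, together with $\|g\|^2\le Ck$.

For (c), we first note that
$$\bar w(x')\le Cb^{-q}(1+\|x'-x\|/b)^{-q-3}. \tag{S.4}$$
Near $x$, the density of $X$ is bounded below, and (S.4) follows by integrating (B3) over $z$. Away from $x$, it follows from $w\le Cb^3$. The bounds on $\mathrm E|\phi|$ and $\|\phi\|_\infty$, and (S.2), now follow from $|\phi(x')|\le\mathrm E\{H(x',X)\bar w(X)\}$.

Write $\phi=\alpha^\top g$. By (a), $\sum_j|\alpha_j|\le C\sum_j\mathrm E|g_jw|\le Ck^{1/2}$. Since $\|g_jg_{j'}\|_2\le Ck^{1/2}$ and each support meets $O(1)$ others, the first bound in (S.3) follows.

For the second bound, the $O(1)$ indices with $\|x_j-x\|\le C\Delta$ each contribute at most $Ck^{1/2}\|\bar w\|_2\le Ck^{1/2}b^{-q/2}$. Each other index contributes at most a constant times the right side of (S.4) at $x_j$. Comparison with the integral of that function bounds their sum by $Ck$. ∎

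**Lemma 2.** *Under (B3), $\|S\|\le C$ for every configuration of the covariates.*

*Proof.* We use a covering argument of the kind in Devroye and Wagner (1980). Partition $\mathbb R^p$ into cubes with side a small multiple of $l$, so that $\kappa\{(v-v')/l\}\ge1/C$ within a cube. If $U_i$ lies in a cube $Q$ containing $n_Q$ sample points, then
$$S_{ij}\le Cn_Q^{-1}\sup_{v\in Q}\kappa\{(v-U_j)/l\}.$$
Summing over the points in $Q$, and then over $Q$, bounds each column sum by $C$. The row sums equal one, and $\|S\|^2$ is at most the product of the largest row and column sums. ∎

For random vectors, write $\operatorname{mmse}(T\mid W)=\mathrm E\|T-\mathrm E(T\mid W)\|^2$.

**Lemma 3.** *Let $W$ have density $p_\eta$ given $\eta$, let $T=T(\eta)$ be bounded, and let $\eta'$ be an independent copy of $\eta$. With $\mathrm{KL}$ denoting Kullback–Leibler divergence,*
$$\operatorname{mmse}(T\mid W)\ge\mathrm E\|T-\mathrm ET\|^2-\tfrac12\mathrm E\{\|T(\eta)-T(\eta')\|^2\,\mathrm{KL}(p_\eta,p_{\eta'})\}.$$

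*Proof.* Let $\bar p$ be the marginal density of $W$. Expressing the posterior variance through two independent posterior draws gives
$$\operatorname{mmse}(T\mid W)=\tfrac12\mathrm E\left\{\|T(\eta)-T(\eta')\|^2\int\frac{p_\eta p_{\eta'}}{\bar p}\right\}.$$
By the Cauchy–Schwarz and Jensen inequalities, the integral is at least $(\int\sqrt{p_\eta p_{\eta'}})^2\ge\exp(-\mathrm{KL})\ge1-\mathrm{KL}$. ∎

### S2. Proof of Theorem 1

We work on $\mathcal E$, whose probability tends to one. Define
$$\xi=S\boldsymbol Y-(\mu+e),\qquad D=(I-\Pi)(\mu+e),\qquad\mu^*=\mu+(I-\Pi)e,\qquad\mu_n=\mathrm E(w\mu^*).$$
The first-step fit in (2.2) equals $\mu^*-PD+(I-P)\xi+G(\widehat\beta_g-\beta_g)$. Since $P\phi=\phi$, we have the exact identity
$$
\begin{aligned}
(\mathbb E_nw)\{\widehat\mu_{CK}(u)-\mu_n\}={}&\mathbb E_n\{w(\mu^*-\mu_n)\}+\mathbb E_n\{\xi\,(I-P)w\}-\mathbb E_n(\phi D)\\
&-\mathbb E_n(\psi\,PD)+\mathbb E_n(wg^\top)(\widehat\beta_g-\beta_g).
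\end{aligned}\tag{S.5}
$$

**Step 1: centering.** By (B2), (B3), and Taylor expansion,
$$\mathrm E[w\{\mu-\mu(u)\}]=b^2A(u)+o(b^2),$$
and $e/l^2\to A$ uniformly near $u$. The weight $w$ has mass $O(b^3)$ outside any fixed neighborhood of $u$. Since $\mathrm E(w\Pi e)=\mathrm E(\phi e)$, we obtain $\mu_n=\mu(u)+B_n+o(b^2)$.

Next, $|\mu^*(v)-\mu(u)|\le C(\|v-u\|+b)$. The first term on the right of (S.5) is therefore centered with variance $O(\tau b^2)$.

Finally, $\phi(D-d)$ is centered and $\|D-d\|_\infty\le Cb$. Thus $\mathbb E_n(\phi D)=\mathbb E_n(\phi d)+o_p(\tau^{1/2})$.

**Step 2: the first smoothing step.** Write $\xi=S\varepsilon+\xi'$. Then $\xi'_i=M_i/F_i$, where
$$F_i=\frac1n\sum_jL(U_i,U_j),\qquad M_i=\frac1n\sum_jL(U_i,U_j)\{\mu(U_j)-\mu(U_i)-e(U_i)\}.$$
Condition on $U_i$ and $U_{i'}$, where $i'=i$ is allowed. The terms with $j\in\{i,i'\}$ contribute $O(\tau)$, and the other terms are independent. Those in $M_i$ are centered, with second moment $O(b^{2-p})$ before division by $n$. Hence
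$$\mathrm E\{(F_i-1)^2\mid U_i,U_{i'}\}\le C\tau,\qquad\mathrm E(|M_i|\mid U_i,U_{i'})\le C(b\tau^{1/2}+\tau).$$
Because $\xi'_i$ is bounded, considering $F_i\ge1/2$ and $F_i<1/2$ gives $|\xi'_i|\le2|M_i|+C(F_i-1)^2$. Also,
$$|\{(I-P)w\}_i|\le w(U_i)+\frac1n\sum_{i'}H(X_i,X_{i'})w(U_{i'}),$$
and the right side has bounded expectation. Applying the conditional bounds to each summand yields
$$\mathbb E_n\{\xi'(I-P)w\}=O_p(b\tau^{1/2}+\tau)=o_p(\tau^{1/2}).$$

The remaining part is $\mathbb E_n(\widehat\gamma\varepsilon)$, with $\widehat\gamma=S^\top(\psi-P\psi)$. By Lemma 2, with products taken componentwise,
$$\|\widehat\gamma-\gamma\|_n\le C\|P\psi\|_n+C\|(1-F)\psi\|_n+\|S^\top(F\psi)-\gamma\|_n.$$
The squares of the first two terms are $O_p(k\mathrm E\psi^2/n)$ and $O_p(\tau\mathrm E\psi^2)$. For the third, note that
$$\{S^\top(F\psi)\}_j=\frac1n\sum_iL(U_i,U_j)\psi(U_i).$$
Given $U_j$, the summands with $i\ne j$ are independent with mean $\gamma(U_j)$. Their unconditional second moment is at most $Cb^{-p}\mathrm E\psi^2$. The term $i=j$ contributes at most $C\tau|\psi(U_j)|$. Thus the square of the third term is also $O_p(\tau\mathrm E\psi^2)$.

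Since $\mathrm E\psi^2\le\mathrm Ew^2\le Cb^{-p}$, we have $\|\widehat\gamma-\gamma\|_n^2=o_p(b^{-p})$. Taking the variance conditionally on the covariates gives
$$\mathbb E_n\{\xi(I-P)w\}=\mathbb E_n(\gamma\varepsilon)+o_p(\tau^{1/2}).$$

**Step 3: the leverage term.** Split $\psi=\bar\psi+w^\circ$ and $D=\bar D+D^\circ$. Both $\bar\psi$ and $\bar D$ are orthogonal to $g$. Moreover,
$$\|\bar D\|_\infty=\|(I-\Pi)(h+\bar e)\|_\infty\le C(\Delta^2+b),\qquad\|D^\circ-(\mu-h)\|_\infty\le Cb.$$
We treat the four resulting parts of $\mathbb E_n(\psi PD)$ in turn. Conditional moments in this step are taken given all $X$-values.

First, (S.1) and (S.3) give
$$\mathbb E_n(\bar\psi P\bar D)=\mathbb E_n(g\bar\psi)^\top\widehat\Sigma^{-1}\mathbb E_n(g\bar D)=O_p\{(\Delta^2+b)(k+k^{1/2}b^{-q/2})/n\}.$$
Here $k^{1/2}b^{-q/2}/n=o(\tau^{1/2})$. If $k\ge b^{-q}$, then $\Delta^2+b=O(b)$, and otherwise $k/n\le\tau$. This part is therefore $o_p(a_n)$.

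Second, $\mathbb E_n(\bar\psi PD^\circ)$ is conditionally centered, with variance at most $C\|P\bar\psi\|_n^2/n=O_p(\tau k/n)$.

Third, Bernstein's inequality and Lemma 1(a) give
$$\max_i|(P\bar D)_i|\le Ck^{1/2}\max_j|\mathbb E_n(g_j\bar D)|=O_p[\{k\log(2k)/n\}^{1/2}]=o_p(1).$$
Hence $\mathbb E_n(w^\circ P\bar D)$ is conditionally centered, with variance $o_p(\tau)$.

Fourth, consider $n^{-1}\sum_{i,j}P_{ij}w_i^\circ D_j^\circ$. We have $\sum_jP_{ij}^2=P_{ii}\le Ck/n$. The sum over $i\ne j$ is conditionally centered, with variance at most
$$\frac2{n^2}\sum_{i\ne j}P_{ij}^2\,\mathrm E\{(w_i^\circ)^2\mid X_i\}\,\mathrm E\{(D_j^\circ)^2\mid X_j\}=O_p(\tau k/n).$$
On the diagonal, $\max_i|P_{ii}-\lambda(X_i)/n|=o_p(k/n)$ and $\mathbb E_n|w^\circ D^\circ|=O_p(1)$. Also, $\mathbb E_n(\lambda w^\circ D^\circ)$ has variance $O(k^2\tau)$ and mean $\mathrm E(\lambda wD^\circ)=n\Lambda_n+O(kb)$. Combining the four parts gives
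$$\mathbb E_n(\psi PD)=\Lambda_n+o_p(a_n).$$

**Step 4: the external term.** Let $\varepsilon_g=Y-\beta_g^\top g(X)$, so that $\widehat\beta_g-\beta_g=\widetilde\Sigma^{-1}\widetilde{\mathbb E}_m(g\varepsilon_g)$. Lemma 1(a) and Minkowski's inequality give
$$\sup_{x'}\mathrm E[1_{\mathcal E}\{g(x')^\top(\widehat\beta_g-\beta_g)\}^2]\le Ck/m.$$
Given the external sample, $(\mathbb E_n-\mathrm E)(wg^\top)(\widehat\beta_g-\beta_g)$ is thus centered with variance $O_p(\tau k/m)$.

Since $\mathrm E(wg)=\mathrm E(\phi g)$ and $\phi$ lies in the span of $g$,
$$\mathrm E(wg^\top)(\widehat\beta_g-\beta_g)=\widetilde{\mathbb E}_m(\phi\varepsilon_g)-\zeta^\top\widetilde\Sigma^{-1}\widetilde{\mathbb E}_m(g\varepsilon_g),\qquad\zeta=(\widetilde{\mathbb E}_m-\mathrm E)(g\phi).$$
In the last term, split $\varepsilon_g=(Y-h)+(h-\Pi h)$. Given the $X$-values, the first part is centered with variance at most $C\|\zeta\|^2/m=O_p(kk_*/m^2)=o_p(k_*/m)$.

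By (S.1) and (S.3), the second part is $O_p(\Delta^2k/m)$. If $k\ge b^{-q}$, then $\Delta^2k/m\le b^2k/m=o(\tau^{1/2})$. Otherwise $k=k_*$ and $k/m=o\{(k_*/m)^{1/2}\}$. Both remainders are $o_p(a_n)$.

**Step 5: normality.** Set
$$T_n=\mathbb E_n(\gamma\varepsilon-\phi d)+\widetilde{\mathbb E}_m(\phi\varepsilon_g).$$
Its mean is zero and its variance is (2.4). We have $\mathrm E\gamma^2\le Cb^{-p}$, $\|\gamma\|_\infty\le Cb^{-p}$, $\mathrm E\phi^2\le Ck_*$, and $|\Lambda_n|\le Ck/n$. Hence $T_n-\Lambda_n=O_p(a_n)$. Since $\mathbb E_nw=1+o_p(1)$, Steps 1–4 prove (2.3).

The $s$th absolute moments of the summands of $T_n$ add to at most
$$C\{\tau^{s-1}+(k_*/m)^{s-1}\}\le Ca_n^{2s-2}=o(a_n^s).$$
Lyapunov's theorem gives the limit when $v>0$, and Chebyshev's inequality gives it when $v=0$. ∎

### S3. Proofs of the corollaries and Example 1

*Proof of Corollary 1.* Let $f_b(v)=\mathrm E\kappa_b(v-U)$. A change of variables gives
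$$b^pL^*w(u-bv)=\frac1{f_b(u)}\int\kappa\{v-(l/b)y\}\kappa(y)\frac{f}{f_l}(u-bv+ly)\,dy,$$
where the ratio is zero outside $\mathbb U$. The ratio is bounded and tends to one. By Minkowski's inequality and continuity of translation in $L^2$, the right side converges in $L^2(dv)$ to $f(u)^{-1}\int\kappa(v-ry)\kappa(y)dy$. Since $\mathrm E\phi^2\le Ck_*=o(b^{-p})$,
$$v_n=\tau\{V_{CK}+o(1)\}+m^{-1}\mathrm E\{\phi^2(\sigma^2+d^2)\}. \tag{S.6}$$
Under (2.6), $a_n\sim\tau^{1/2}$ and $\Lambda_n=o(\tau^{1/2})$, which proves (2.5).

For necessity, the intercept gives $\mathrm E\phi=1$. By (S.2), $\phi$ has integral at least $1/2$ over a ball of radius $Ck_*^{-1/q}$. That ball has probability at most $C/k_*$, so Cauchy–Schwarz gives $\mathrm E\phi^2\ge k_*/C$.

The same argument applies to $g(x')^\top\Sigma^{-1}g(\cdot)$, which has mean one, envelope $H(x',\cdot)$, and second moment $\lambda(x')$. It gives $\lambda(x')\ge k/C$. Under the assumption on $h$, it follows that $|\Lambda_n|\asymp k/n$.

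From any subsequence, extract a further one along which $\tau/a_n^2$, $k_*/(ma_n^2)$, $k/(na_n)$, $v_n/a_n^2$, and $\Lambda_n/a_n$ converge. Call the first three limits $t_1,t_2,t_3$. By Theorem 1 and (S.6), $\{\widehat\mu_{CK}(u)-\mu(u)-B_n\}/a_n$ has a normal limit. Its variance is at least $t_1V_{CK}+t_2/C$, and its absolute mean is at least $t_3/C$.

If (2.5) holds, this limit is $N(0,t_1V_{CK})$. Hence $t_2=t_3=0$ and $t_1=1$, which proves (2.6). If the first condition in (2.6) is given, then $t_3=0$ automatically and the assumption on $h$ is not used. ∎

*Proof of Corollary 2.* Here $\mu=h$, so $\Lambda_n=0$ and $\|d\|_\infty\to0$. Also, $a_n\asymp\tau^{1/2}$. Since $\Pi1=1$,
$$|\psi(v)|\le\mathrm E\{H(v,U)|w(v)-w(U)|\}.$$
Minkowski's inequality and $\Delta/b\to0$ give
$$b^{p/2}\|\psi\|_2\le C\int \exp(-\|y\|/C)\,\|\kappa(\cdot+\Delta y/b)-\kappa\|_{L^2(\mathbb R^p)}\,dy\to0.$$
Thus $b^p\mathrm E\gamma^2\to0$ and $b^p\mathrm E(\sigma^2\phi^2)\to V_K$, so $v_n/\tau\to\rho V_K$.

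Finally, $\mathrm E\phi=1$, $\mathrm E|\phi|\le C$, (S.2), and the local convergence of $e/l^2$ imply $\mathrm E(\phi e)=l^2A(u)+o(l^2)$. Hence $B_n=b^2A(u)+o(b^2)$. ∎

*Proof for Example 1.* Let $V$ be standard normal, conditioned on $v+lV\in\mathbb U$. Then
$$e(v)=\frac{\mathrm E[\{\mu(v+lV)-\mu(v)\}f(v+lV)]}{\mathrm Ef(v+lV)}=l\nabla\mu(v)^\top\mathrm EV+l^2A_l(v),$$
where $A_l$ is uniformly bounded and converges to $A$ locally uniformly in the interior. With $\Phi$ the standard normal distribution function,
$$l^{-1}\mathrm EV_j=\frac{\partial}{\partial v_j}\log[\Phi(v_j/l)+\Phi\{(1-v_j)/l\}-1].$$
The logarithm increases on $[0,1/2]$ and is symmetric about $1/2$. It tends to $-\log2$ at the endpoints and to zero inside. The measures $l^{-1}\mathrm EV_j\,dv_j$ therefore have bounded total variation, and converge weakly to mass $\log2$ at zero and mass $-\log2$ at one. Integrating $e/l^2$ against $gf$ proves (2.7).

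The same calculation shows that $\mathrm E|e|=O(l^2)$. It also shows that $\bar e(x')/l^2$ converges, uniformly near $x$, to the expression in braces in (2.8) evaluated at $x'$, which is continuous in $x'$. When $k\to\infty$, the bound $|\phi|\le\mathrm E\{H(\cdot,X)\bar w(X)\}$ and (S.4) show that $\phi\to0$ uniformly outside any neighborhood of $x$. Since $\mathrm E\phi=1$ and $\mathrm E|\phi|\le C$, (2.8) follows. ∎

### S4. Proof of Theorem 2

By (C1), both design matrices have full rank almost surely for large $n$. Shifting $\theta$, we may take $\mu_0=d$. Define
$$a=(G^\top G)^{-1/2}G^\top\varepsilon,\qquad W=(G^\top G)^{1/2}(\widehat\beta_I-\widehat\beta_g),\qquad J=\frac{\Sigma^{-1/2}\Omega\Sigma^{-1/2}}{\pi\sigma^2}.$$
The eigenvalues of $J$ are the $\omega_j$.

**Part (i).** Orthogonality gives
$$\|\nu[\beta]-\boldsymbol\mu\|^2=\|(I-P)(\nu-\boldsymbol\mu)\|^2+\|G\beta-P\boldsymbol\mu\|^2. \tag{S.7}$$
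Consider any sequence of members of $\mathcal P_n$. The central limit theorem shows that $(a,W)$ has a centered normal limit with
$$\operatorname{Var}(a)=\operatorname{Cov}(a,W)=\sigma^2I,\qquad\operatorname{Var}(W)=\sigma^2J.$$
Also, $\widehat\Sigma\to\Sigma$ and $\widehat\Omega\to\Omega$ in probability. For $\beta=\widehat\beta_I$, $\widehat\beta_g$, and $\widetilde\beta$, the last term of (S.7) is, respectively,
$$\|a\|^2,\qquad\|a-W\|^2,\qquad\|a-J^{-1}W\|^2+o_p(1).$$
The limiting distributions have means $k\sigma^2$, $\sigma^2\sum_j(\omega_j-1)$, and $k\sigma^2-\Gamma$.

The third variable is uniformly integrable. Indeed, by Chebyshev's inequality, $\widehat\Sigma$, $\widetilde\Sigma$, and $\widehat\Omega$ have eigenvalues bounded away from zero outside an event of probability $O(1/n)$. Outside that event,
$$\|G(\widetilde\beta-\widehat\beta_I)\|\le Cn^{1/2}\{\|\mathbb E_n(g\varepsilon_g)\|+\|\widetilde{\mathbb E}_m(g\varepsilon_g)\|\},$$
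and the right side has a bounded fourth moment. On that event, the square of the left side is at most $\log n$.

This proves the first assertion. Fatou's lemma applied to $\|a-W\|^2$ proves the second.

**Part (ii).** Write $\boldsymbol U=(U_1,\dots,U_n)$ and $Y^\perp=(I-P)\boldsymbol Y$. We bound the infimum over $\mathcal P_n$ by an average. Independently draw $\eta$ from its prior, $\theta$ from $N(0,c_2I)$, and $t$ from $N(0,c_1I)$ conditioned on
$$\|t\|\le\min(\log n,\ n^{1/2}\delta_n/C).$$
Take the covariate density to be $f_t=f_0(1+n^{-1/2}t^\top gd)$. Since $gd$ is bounded and has mean zero under $f_0$, this prior is supported on $\mathcal P_n$ for large $C$. The average risk of $\nu[\widehat\beta_I]$ is
$$k\sigma^2+r_n,\qquad r_n=\operatorname{mmse}\{(I-P)\eta\mid\boldsymbol U,Y^\perp\}. \tag{S.8}$$

*Step 1: removing $\theta$.* Let $\Xi$ collect $t$, $\eta$, and the full covariates and errors of both samples. The data are equivalent to $(\boldsymbol U,Y^\perp,W,\widehat\beta_I)$. The first three components are functions of $\Xi$, as are $\widehat\beta_I-\theta$ and
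$$\boldsymbol\mu-G\widehat\beta_I=(I-P)(d+\eta)-P\varepsilon.$$
As $c_2\to\infty$ with $n$ fixed, the laws of $(\Xi,\widehat\beta_I)$ and $(\Xi,\theta)$ merge in total variation, and $\theta$ is independent of $\Xi$.

Project both $\widehat\nu-G\widehat\beta_I$ and $\boldsymbol\mu-G\widehat\beta_I$ onto a fixed ball. This makes the loss bounded without increasing it. Letting first $c_2$ and then the radius diverge shows that the lower limit of the average risk of $\widehat\nu$ is at least
$$\operatorname{mmse}\{(I-P)\eta\mid\boldsymbol U,Y^\perp,W\}+\operatorname{mmse}(a\mid\boldsymbol U,Y^\perp,W). \tag{S.9}$$

*Step 2: the directions orthogonal to $G$.* Reveal $t$ and the full external covariates. This cannot increase the first term of (S.9), and it does not alter the law of $\eta$ given $(\boldsymbol U,Y^\perp)$.

Let $\eta^\perp$ be $\eta$ minus its projection onto the span of $g$ under $f_t$. Let $\widetilde P$ be the external analog of $P$. Adding a member of the span of $g$ to $\eta$ leaves $W$ unchanged. Thus, conditionally on $(\boldsymbol U,Y^\perp)$ and the revealed variables, $W$ is a fixed function of $P(\eta^\perp+\varepsilon)$ and its external analog. Since $P\varepsilon$ is conditionally independent of $(I-P)\varepsilon$, data processing gives
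$$\mathrm{KL}(p_\eta,p_{\eta'})\le\frac{\|P(\eta^\perp-\eta'^\perp)\|^2+\|\widetilde P(\eta^\perp-\eta'^\perp)\|^2}{2\sigma^2}.$$

We have $\|\eta^\perp\|_\infty\le C\delta_n$. When $\widehat\Sigma\ge\Sigma/2$,
$$\|P\eta^\perp\|^2\le Cn\|\mathbb E_n(g\eta^\perp)\|^2,$$
and the right side has mean $O(\delta_n^2)$. The complementary event has probability $O(1/n)$, and on it $\|P\eta^\perp\|^2\le Cn\delta_n^2$. Hence $\mathrm E\|P\eta^\perp\|^2\le C\delta_n^2$, and likewise for $\widetilde P$.

A conditionally independent copy $\eta'$ has the same joint law with the conditioning variables as $\eta$. The expected divergence is therefore $O(\delta_n^2)$. Since $\|(I-P)(\eta-\eta')\|^2\le4n\delta_n^2$, Lemma 3 applied conditionally gives
$$\operatorname{mmse}\{(I-P)\eta\mid\boldsymbol U,Y^\perp,W\}\ge r_n-Cn\delta_n^4. \tag{S.10}$$
The constant does not depend on the prior on $\mathcal H_n$.

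*Step 3: the directions spanned by $G$.* Now reveal $\eta$ instead. Given $(\eta,\boldsymbol U)$, $Y^\perp$ is independent of $(a,W)$ and may be dropped. We can write $W=a+\chi$, where $a\sim N(0,\sigma^2I)$ is independent of $(\eta,\boldsymbol U,\chi)$. Up to a function of $(\eta,\boldsymbol U)$, $\chi$ equals $-\widehat\Sigma^{1/2}n^{1/2}(\widehat\beta_g-\theta)$.

Let $\beta(t,\eta)$ be the population coefficient of $d+\eta$ under $f_t$, and put $\Omega_d=\Omega-\sigma^2\Sigma$. Direct expansion and the central limit theorem give, uniformly over the support of the prior,
$$n^{1/2}\{\beta(t,\eta)-\beta(0,\eta)\}=\Sigma^{-1}\Omega_dt+o(1),$$
$$n^{1/2}\{\widehat\beta_g-\theta-\beta(t,\eta)\}\xrightarrow{d}N\{0,(\pi^{-1}-1)\Sigma^{-1}\Omega\Sigma^{-1}\}.$$
The second limit is conditional on $(t,\eta,\boldsymbol U)$.

The log likelihood ratio of $\boldsymbol U$ is $t^\top Q_n-t^\top\Omega_dt/2+o_p(1)$, uniformly over $\|t\|\le\log n$, where $Q_n=n^{1/2}\mathbb E_n(gd)=O_p(1)$. The law of $t$ given $(\eta,\boldsymbol U)$ is therefore within $o_p(1)$ in total variation of $N(V_1Q_n,V_1)$, with $V_1=(\Omega_d+c_1^{-1}I)^{-1}$.

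After a known shift, the conditional law of $\chi$ thus converges weakly in probability to $N(0,V_2)$, where
$$V_2=\Sigma^{-1/2}\{\Omega_dV_1\Omega_d+(\pi^{-1}-1)\Omega\}\Sigma^{-1/2}.$$

The quantity $\operatorname{mmse}(a\mid a+\chi)$ is weakly lower semicontinuous in the law of $\chi$ (compare Wu and Verdú, 2012). To see this, write it as the integral over $y$ of the posterior variance times the density of $a+\chi$ at $y$. That density is positive. It and the first two unnormalized posterior moments are integrals of bounded continuous functions against the law of $\chi$. The nonnegative integrand therefore converges pointwise, and Fatou's lemma applies.

The second term of (S.9) consequently has lower limit at least
$$k\sigma^2-\sigma^4\operatorname{tr}\{(\sigma^2I+V_2)^{-1}\}.$$
As $c_1\to\infty$, $\Omega_dV_1\Omega_d\to\Omega_d$, even if $\Omega_d$ is singular. Hence $\sigma^2I+V_2\to\sigma^2J$, and the bound tends to $k\sigma^2-\Gamma$. Together with (S.8)–(S.10) and $n\delta_n^4\to0$, this proves (ii).

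**Part (iii).** Take $t=0$, and let $r_n^*$ be the supremum of $r_n$ over finitely supported priors on $\mathcal H_n$. Steps 1 and 2 show that the minimax risk with the summary is at least $r_n^*-Cn\delta_n^4$.

Consider rules for estimating $(I-P)\eta$ from $(\boldsymbol U,Y^\perp)$ that have norm at most $n^{1/2}\delta_n$. They form a convex, weak-star compact subset of $L^\infty$ under the law with $\eta=0$, which dominates all the other laws. Each risk is convex and lower semicontinuous on this set, and the average risk is linear in the prior. The minimax theorem (Sion, 1958) therefore allows the infimum over rules and the supremum over priors to be interchanged, with value $r_n^*$.

Adding $(I-P)d+P\boldsymbol Y$ to such a rule shows that the internal minimax risk is at most $r_n^*+k\sigma^2$. This proves (iii). ∎
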